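# CAUSAL EFFECT MAPS UNDER HIDDEN CONFOUNDING: LOCATION, SCALE, OR ANYTHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal effect maps describe how a treatment changes outcomes that are distributions. They are usually identified by assuming that every confounder is measured. We ask which effects a hidden confounder can imitate. When a continuous treatment moves all units along a common unknown transport flow, we prove a dichotomy that holds for confounders of any dimension. Either confounding can imitate at most a location and a scale change on each interval where the effect is unidentified, or it can imitate every effect on some interval. For distributions with full support, a bound on the densities or on the number of modes excludes the second case. When units respond differently, we give a necessary and sufficient condition for identifying individual effects in analytic models of finite rank, and show that finite mixtures satisfy it. For mixtures with a common effect, we construct a minimax optimal estimator of the transport map that needs only two readings per unit. No instrument, proxy or pre-treatment outcome is used.

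## 1 INTRODUCTION

Wearable devices and transaction records produce a whole distribution for each unit. Lin et al. (2021) introduced the causal effect map for such outcomes, and Anonymous (n.d.) extended it to continuous treatments in order to study how working hours affect activity intensity. The Dist-DR, Dist-IPW and Dist-DML estimators of the latter paper all require ignorability.

That paper motivates distributional outcomes with two users who start from the same distribution. Under treatment, User A raises every intensity by the same amount, whereas User B raises only the high intensities. Their means agree, but their distributions do not. The example suggests a further question. **If observational data display one of these patterns as the dose increases, could an unmeasured confounder have produced it?**

For a scalar outcome with full support, the answer is always yes. For distributions, the two users can have different answers. To imitate a flow of intensities, selection must replace each unit by another member of the population that lies further along that flow. The flows that can be imitated are therefore symmetries of the population, and the line has very few symmetry algebras. A continuous treatment allows us to compare only neighboring doses, so no unit has to be eligible for every dose.

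We make three contributions:

- We classify the sharp identified sets for a common effect, with no restriction on the dimension of the confounder (Theorem 1).
- We characterize when individual effects are identified if the confounder also modifies the effect, and verify the condition for analytic finite mixtures (Theorem 2).
- We give an estimator for mixture populations that is stable under misspecification. With many readings per unit, it estimates the causal map at rate $N^{-1/2}$ (Theorem 3).

These results replace ignorability by restrictions on how the treatment acts. Neither set of assumptions implies the other.

## 2 RELATED WORK

Existing methods for confounded distributional outcomes use additional data. Chetverikov et al. (2016) and Van Dijcke & Wüthrich (2026) require instruments. Zhou et al. (2025) require a pre-treatment period. A monotone map shared across units appears in changes-in-changes (Athey & Imbens, 2006) and in distributional regression (Ghodrati & Panaretos, 2022), where distributions are observed before and after the map acts. Here each unit is observed at a single dose.

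The closest identification results concern multiple outcomes. In a linear factor model, the effect is identified modulo the span of the loadings, and negative controls or sparsity remove this ambiguity (Wang et al., 2017). Proposition 2 is a nonlinear counterpart of the first fact. The ambiguity in the linear model grows with the number of confounders, whereas the two-parameter bound of Theorem 1 does not. Zhou et al. (2022) obtain nonparametric identification from three conditionally independent outcomes, with positivity and an ordering condition on the confounder. Our estimator uses two readings and a transport restriction. Recovering the span of mixture components from cross moments is standard (Bonhomme et al., 2016), and attaching a canonical measure to a subspace is in the spirit of Lewis (1978).

The algebra behind Theorem 1 is classical. Lie (1880) classified finite-dimensional algebras of vector fields on the line, and Giblin & Markovic (2006) proved a related dichotomy for circle groups. The Wronskian identity (3) comes from the theory of Razmyslov (1994). We prove the versions that we need. To our knowledge, they have not been connected with confounding.

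## 3 BACKGROUND

### 3.1 NOTATIONS

The dose $A$ lies in an open interval $\mathcal A$, each subinterval of which has positive probability. We fix a baseline dose $a_0\in\mathcal A$. The potential outcome $\mathcal Y(a)$ is a distribution on $[0,1]$, identified with its CDF, and points $y\in[0,1]$ are called intensities. The causal map is $\Delta_a=\mathbb E[\mathcal Y(a)^{-1}]$, and the causal effect map is $\Delta_a-\Delta_{\bar a}$. We observe $(A,\mathcal Y)$ with $\mathcal Y=\mathcal Y(A)$, and no covariates.

### 3.2 CAUSAL ASSUMPTIONS

We assume no interference and consider two models. Let $\mathfrak V$ be the space of smooth functions on $\mathcal A\times[0,1]$ that vanish at $y=0$ and $y=1$. The *common model* consists of Assumptions 1 and 2.

**Assumption 1 (Common flow).** For some $v\in\mathfrak V$, we have $\mathcal Y(a)^{-1}=T_{ab}\circ\mathcal Y(b)^{-1}$, where $\partial_aT_{ab}(y)=v(a,T_{ab}(y))$ and $T_{bb}(y)=y$.

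**Assumption 2 (Local overlap).** Almost surely, $(A,\mathcal Y(a_0))$ has an open neighborhood $\mathcal A'\times\mathcal B$ that meets the support of its law in a product set $\mathcal A'\times M$.

Assumption 2 holds whenever $A$ has a conditional density $p(a\mid\lambda)$ given $\mathcal Y(a_0)=\lambda$ and the set $\{p>0\}$ is open. For example, the dose may be any continuous function of the unobserved baseline distribution, plus arbitrarily small independent uniform noise. The law of $\mathcal Y(a_0)$ is unrestricted.

The *heterogeneous model* consists of Assumptions 3 and 4.

**Assumption 3 (Smooth hidden types).** We have $\mathcal Y(a)=F(a,U,\cdot)$, where $U$ is unobserved and lies in an open set $\mathcal U\subset\mathbb R^k$. Moreover:

1. $F$ is smooth on $\mathcal A\times\mathcal U\times(0,1)$, and $f=\partial_yF$ is a positive probability density.
2. The functions $w_j(a,u)=-\partial_{u_j}F(a,u,\cdot)/f(a,u,\cdot)$, $j\le k$, are linearly independent for almost every $(a,u)$.
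3. The law of $(A,U)$ is equivalent to Lebesgue measure on an open set $\Omega$, and each connected component of $\mathcal U$ has positive probability.

**Assumption 4 (Finite rank).** For each $a$, the functions $V(a,u)=-\partial_aF(a,u,\cdot)/f(a,u,\cdot)$, $u\in\mathcal U$, span a finite-dimensional space $\mathcal V_a$.

The number $k$, the space $\mathcal V_a$ and its dimension are all unknown. A unit's coefficients in $\mathcal V_a$ may depend on the same hidden variables that determine its dose.

### 3.3 WASSERSTEIN SPACE

The space $\mathcal W$ of distributions on $[0,1]$ carries the metric $\mathbb D_2(\lambda,\lambda')=\|\lambda^{-1}-\lambda'^{-1}\|_{L^2}$. Push-forwards satisfy

$$\mathbb D_2(\phi_\#\lambda,\psi_\#\lambda)\le\|\phi-\psi\|_\infty.\tag{1}$$

For $\kappa\in\mathbb R$ and $w\in\mathfrak V$, the field $X=\kappa\partial_a+w\partial_y$ generates a local flow $\Phi^X_t$ on $\mathcal A\times\mathcal W$. This flow shifts the dose and pushes the distribution forward.

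Let $S$ be the support of $(A,\mathcal Y)$. We call $X$ *tangent in* an open set $O$ if, for every $p\in S\cap O$, we have $\Phi^X_t(p)\in S$ for all sufficiently small $|t|$.

## 4 CAUSAL QUANTITIES

### 4.1 CAUSAL VELOCITY

We call $v$, or $V$ in the heterogeneous model, the *causal velocity*. It gives the effect of a marginal dose on a reading of intensity $y$. Indeed,

$$\partial_a\mathcal Y(a)^{-1}=V(a,U)\circ\mathcal Y(a)^{-1}.$$

Integrating over doses and averaging over units gives the causal effect map.

**Definition 1.** A velocity $\tilde v$ is *compatible* if some common model with that velocity generates the observed law. A unit-level quantity is *identified* in a class of models if it has almost surely the same value in every model of the class that produces the same $(A,\mathcal Y)$, possibly on an enlarged probability space.

Any two models with the same observed law can be coupled in this way, by the gluing lemma.

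### 4.2 PROPERTIES OF THE CAUSAL VELOCITY

Let $\mathfrak G$ consist of those $w\in\mathfrak V$ for which $w\partial_y$ is tangent in some open set of probability one. Put $\mathfrak g_a=\{w(a,\cdot):w\in\mathfrak G\}$. Both are determined by the observed law.

**Proposition 1.** *In the common model, the compatible velocities are exactly $v+\mathfrak G$. The set $\mathfrak G$ is a vector space closed under the bracket $[w,z]=w\,\partial_yz-z\,\partial_yw$.*

Thus $\mathfrak g_a$ is the set of effects that confounding can imitate at dose $a$. The value $v(a,y)$ is identified exactly when all of them vanish at $y$. The proof is in Appendix A.

In the heterogeneous model, put $W(a,u)=\operatorname{span}\{w_j(a,u):j\le k\}$.

**Proposition 2.** *If two models satisfy Assumption 3 and produce the same data, then almost surely $W(A,U)=\tilde W(A,\tilde U)$ and $V(A,U)-\tilde V(A,\tilde U)\in W(A,U)$.*

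The proof is in Appendix B.

### 4.3 ESTIMATOR

Suppose that each unit divides its time among $d$ unknown activities, in hidden proportions. Selection changes both the Euclidean and the Wasserstein average of the distributions observed at a dose. If enough variation remains, it does not change their linear span. We therefore use an average that depends only on the span.

**Definition 2.** Let $\mathcal F$ be a nonzero finite-dimensional space of bounded functions on $[0,1]$, and let $H$ be uniform on its unit ball in the supremum norm. The *anchor* of $\mathcal F$ is

$$\nu[\mathcal F](y)=\mathbb E\left[\frac{\sup_{z\le y}|H(z)|}{\|H\|_\infty}\right].$$

**Proposition 3.** *Let $G_a=(G_{a,1},\dots,G_{a,d})^\top$ consist of linearly independent CDFs with positive densities. Suppose that $G_b=G_a\circ T_{ab}$ for an increasing bijection $T_{ab}$ of $[0,1]$. Let $\mathcal F_a$ be the span of the entries of $G_a$, and put $\nu_a=\nu[\mathcal F_a]$. Then $\nu_a$ is a continuous increasing bijection of $[0,1]$, and $T_{ab}=\nu_a^{-1}\circ\nu_b$.*

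The proof is in Appendix C.

### 4.4 ALGORITHM

Take $\mathcal A=(0,1)$ and $d$ known. Each of $N$ i.i.d. units supplies $2n$ conditionally independent readings from $\mathcal Y_s$. Let $\hat{\mathcal Y}_s$ be their empirical CDF, and let $\hat{\mathcal Y}^{(1)}_s,\hat{\mathcal Y}^{(2)}_s$ be those of the two halves.

1. Divide $\mathcal A$ into bins of length $h\ge1/N$. In a bin $B$ containing $N_B$ units, form
$$\hat C_B(y,z)=\frac1{N_B}\sum_{A_s\in B}\hat{\mathcal Y}^{(1)}_s(y)\,\hat{\mathcal Y}^{(2)}_s(z).$$
2. Regard $\hat C_B$ as an integral operator on $L^2[0,1]$. Let $\hat{\mathcal F}_B$ be spanned by the images of its $d$ leading right singular functions.
3. For $a\in B$, set $\hat\nu_a=\nu[\hat{\mathcal F}_B]$. Use the identity if the bin is empty or the rank is below $d$.
4. Using generalized inverses, return
$$\hat T_{ab}=\hat\nu_a^{-1}\circ\hat\nu_b,\qquad \hat\Delta_a=\frac1N\sum_{s=1}^N\hat T_{aA_s}\circ\hat{\mathcal Y}_s^{-1}.$$

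## 5 THEORY

We first answer the question for a common effect.

**Theorem 1.** *In the common model, exactly one of the following holds at each dose $a$.*

*(a) **Location and scale.** On each maximal interval $J$ of intensities where $v(a,y)$ is unidentified, there is a smooth coordinate $x$, mapping $J$ onto $\mathbb R$, in which $\mathfrak g_a$ restricts to*
$$\{\alpha\,\partial_x:\alpha\in\mathbb R\}\qquad\text{or}\qquad\{(\alpha+\beta x)\,\partial_x:\alpha,\beta\in\mathbb R\}.$$

*(b) **Anything.** On some closed interval of positive length, every smooth function is the restriction of $\tilde v(a,\cdot)$ for a compatible $\tilde v$.*

*Moreover, (a) holds if $\mathcal Y$ almost surely has support $[0,1]$ and the number of atoms of $\lambda$ is bounded over all $(b,\lambda)\in S$ with $b$ near $a$.*

Case (a) includes point identification, where there are no intervals $J$. The condition on atoms concerns weak limits of observed distributions. It holds if their densities are uniformly bounded. It also holds if their densities have a bounded number of monotone pieces, because every limiting CDF then has a bounded number of convex or concave pieces. The proof is in Appendix D.

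We next allow units to respond differently.

**Theorem 2.** *Suppose that the heterogeneous model holds with $F$ real-analytic. The following are equivalent.*

*(a) The individual velocity $V(A,U)$ is identified among all heterogeneous models, of any latent dimension and any finite rank.*

*(b) For each component $\mathcal U_0$ of $\mathcal U$ and each $m$, there are $a\in\mathcal A$ and $u_1,\dots,u_m\in\mathcal U_0$ such that the $mk$ functions $w_j(a,u_i)$ are linearly independent.*

*If they hold, each unit's whole curve $a\mapsto\mathcal Y(a)$, and hence the causal map, is identified among heterogeneous models that are analytic in the dose.*

*Condition (b) holds if each component of $\mathcal U$ is a finite mixture family at some dose, meaning that $F=G_0+\sum_ju_jH_j$ there, with $H_1,\dots,H_k$ linearly independent.*

Part (a) involves no extrapolation in the dose, whereas the statement about whole curves does. The proof is in Appendix E.

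For estimation we use the setting of Proposition 3 and Section 4.4, with a constant $L\ge1$.

**Convergence Assumption 1.** The densities of the $G_{a,j}$ lie in $[1/L,L]$. The $L^2$ Gram matrix of $G_a$ has eigenvalues at least $1/L$, and $\|G_{a,j}-G_{b,j}\|_\infty\le L|a-b|$.

**Convergence Assumption 2.** Each unit has a hidden probability vector $\pi$ with $\sup_a\|\mathcal Y(a)-\pi^\top G_a\|_\infty\le\delta$. The density of $A$ is at least $1/L$, and $\mathbb E[\pi\pi^\top\mid A]\succeq I/L$.

The discrepancy of size $\delta$ is arbitrary and may itself be confounded.

**Theorem 3.** *There are $c,C>0$, depending only on $d$ and $L$, such that for all $n\ge1$ and all doses $a,b$,*

$$\mathbb E\|\hat T_{ab}-T_{ab}\|_\infty\le C\varepsilon,\qquad \varepsilon=h+(Nnh)^{-1/2}+\delta+e^{-cNh},$$

$$\mathbb E\Big\|\hat\Delta_a-\frac1N\sum_{s=1}^N\mathcal Y_s(a)^{-1}\Big\|_{L^2}\le C(\varepsilon+n^{-1/2}).\tag{2}$$

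*These bounds have two consequences.*

*(i) Let $\delta=0$ and $n\le N^\gamma$ for a fixed $\gamma<2$. With $h\asymp(Nn)^{-1/3}$, the estimator $\hat T_{ab}$ attains the rate $(Nn)^{-1/3}$. This rate is minimax for fixed $a\ne b$ and sufficiently large $L$.*

*(ii) Let $\delta=0$, $n/N\to\infty$ and $h\asymp N^{-2/3}$. Then $\sqrt N(\hat\Delta_a-\Delta_a)$ converges in law in $L^2[0,1]$ to a centered Gaussian element with the covariance of $\mathcal Y(a)^{-1}$.*

The limit in (ii) is the one obtained by observing every unit at dose $a$. For comparison, Dist-DML has rate at best $N^{-2/5}$ under the assumptions of Anonymous (n.d.), which also require $n/N\to\infty$ when empirical CDFs are used. The proof is in Appendix F.

## 6 EXAMPLES

In the first three examples, the conditional density of the dose is positive everywhere, and $M$ is the support of $\mathcal Y(a_0)$. For $w\in\mathfrak G$ and almost every $b$, the pull-back of $w(b,\cdot)$ to dose $a_0$ then has a flow that locally preserves $M$ near almost every baseline distribution. Conversely, a field whose flow preserves $M$ belongs to $\mathfrak g_{a_0}$.

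**Scalar outcomes.** Let $M$ consist of all point masses. Every flow preserves $M$, so case (b) holds.

**Users A and B.** Let $M$ be the closure of the normal family on the scale $x=-\cot\pi y$. Affine maps of $x$ preserve $M$. Conversely, the atomless members of $M$ are normal, and an increasing map between normal laws is affine. Hence $\mathfrak g_{a_0}=\{(\alpha+\beta x)\partial_x\}$. Confounding can explain all of User A's shift. It cannot explain User B's response, whose velocity vanishes at low intensities but not at high ones. Fixing the variance gives the one-dimensional case of Theorem 1.

**An infinite-dimensional confounder.** Let $M$ consist of all distributions with densities in $[1/2,2]$. For each $y$, every nonempty open subset of $M$ contains a density equal to $2$ near $y$. A flow that keeps this density at most $2$ in both time directions has a generator with zero derivative at $y$. The generator also vanishes at $0$. Thus $\mathfrak G=\{0\}$, and the causal map is identified.

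**Heterogeneous responses.** Let the baseline distributions be mixtures of finitely many linearly independent, positive, analytic densities. Let a unit with weights $u$ follow the velocity $y(1-y)\sum_{j<r}\theta_j(a,u)y^j$, with arbitrary analytic $\theta_j$. Theorem 2 identifies individual effects under any selection allowed by Assumption 3. Taking several copies of the weight simplex as $\mathcal U$ allows users with the same baseline to respond differently.

## 7 CONCLUSION

Distributional outcomes carry evidence about confounding that scalar outcomes do not. Under a common flow and a mild shape restriction, the ambiguity on each unidentified interval is at most a location and a scale. In analytic mixture populations, even heterogeneous effects of finite rank are identified.

The restrictions on the effect are substantive. For instance, a treatment that only changes mixture weights looks like selection. Theorems 1 and 2 concern exact laws, and we have proved rates only for approximate mixtures with a common effect. Rates for heterogeneous effects and an empirical evaluation remain open.

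## REFERENCES

- Anonymous. Causal inference on distributional outcomes under continuous treatments. Manuscript under review, n.d.
- S. Athey and G. Imbens. Identification and inference in nonlinear difference-in-differences models. *Econometrica*, 74, 2006.
- S. Bonhomme, K. Jochmans, and J.-M. Robin. Non-parametric estimation of finite mixtures from repeated measurements. *JRSS B*, 78, 2016.
- D. Chetverikov, B. Larsen, and C. Palmer. IV quantile regression for group-level treatments, with an application to the distributional effects of trade. *Econometrica*, 84, 2016.
- L. Ghodrati and V. Panaretos. Distribution-on-distribution regression via optimal transport maps. *Biometrika*, 109, 2022.
- J. Giblin and V. Markovic. Classification of continuously transitive circle groups. *Geometry & Topology*, 10, 2006.
- D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.
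- S. Lie. Theorie der Transformationsgruppen I. *Mathematische Annalen*, 16, 1880.
- Z. Lin, D. Kong, and L. Wang. Causal inference on distribution functions. arXiv:2101.01599, 2021.
- Yu. P. Razmyslov. *Identities of Algebras and Their Representations*. AMS, 1994.
- D. Van Dijcke and K. Wüthrich. IV regression with distribution-valued outcomes. arXiv:2605.28749, 2026.
- J. Wang, Q. Zhao, T. Hastie, and A. Owen. Confounder adjustment in multiple hypothesis testing. *Annals of Statistics*, 45, 2017.
- Yidong Zhou, D. Kurisu, T. Otsu, and H.-G. Müller. Geodesic difference-in-differences. arXiv:2501.17436, 2025.
- Ying Zhou, D. Tang, D. Kong, and L. Wang. The promises of parallel outcomes. arXiv:2012.05849, 2022.

## A PROOF OF PROPOSITION 1

**Lemma 1.** *The fields tangent in $O$ form a vector space. The functions $w\in\mathfrak V$ with $w\partial_y$ tangent in $O$ are closed under brackets, and under limits in $\mathfrak V$ that are uniform in $y$ at each dose.*

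*Proof.* An orbit of a tangent field that starts in $S\cap O$ stays in $S$ for as long as it stays in $O$. Indeed, the times spent in $S$ form an open and closed subset of that time interval.

Scalar multiples are immediate. For a sum, iterate $\Phi^X_{t/\ell}\circ\Phi^Y_{t/\ell}$ a total of $\ell$ times. On the $(a,y)$-plane, each step differs from $\Phi^{X+Y}_{t/\ell}$ by $O(\ell^{-2})$, uniformly in $y$. By Grönwall's inequality, the iterates converge uniformly to $\Phi_t^{X+Y}$. For small $|t|$, inequality (1) keeps the entire broken path in $O$, and hence in $S$. Its limit lies in the closed set $S$.

For a bracket, use the flows $\phi^w,\phi^z$ at a fixed dose and the expansion

$$\phi^z_{-\tau}\circ\phi^w_{-\tau}\circ\phi^z_\tau\circ\phi^w_\tau(y)=y+\tau^2[w,z](y)+O(\tau^3).$$

With $\tau^2=t/\ell$, the $\ell$-fold iterate converges uniformly to the flow of $[w,z]$ at time $t>0$. The broken path moves every point by $O(t+\tau)$, so the same argument applies. Exchanging $w$ and $z$ gives negative times.

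Finally, uniform convergence to a Lipschitz field implies uniform convergence of the flows on bounded time intervals. For a short time the approximating orbits stay in $O$, and hence in $S$. So does their limit. ∎

Assumption 2 says exactly that $\partial_a$ is tangent to the support of $(A,\mathcal Y(a_0))$ in an open set of probability one. The homeomorphism $(a,\lambda)\mapsto(a,(T_{aa_0})_\#\lambda)$ carries this support onto $S$, and carries the flow of $\partial_a$ to that of $\partial_a+v\partial_y$. Every compatible $\tilde v$ therefore makes $\partial_a+\tilde v\partial_y$ tangent in an open set of probability one.

Conversely, given such a $\tilde v$, define $\tilde{\mathcal Y}(b)=(\tilde T_{bA})_\#\mathcal Y$. This model produces the same data and satisfies Assumptions 1 and 2. Both assertions now follow by applying Lemma 1 on finite intersections of open sets of probability one. ∎

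## B PROOF OF PROPOSITION 2

A smooth function that vanishes on a measurable set has all derivatives zero at every Lebesgue density point of that set. Otherwise, its leading Taylor term would make it nonzero on a truncated open cone with vertex at that point.

By Assumption 3, almost all of $\tilde\Omega$ is covered by countably many open sets $D$ with the following property. For suitable intensities $y_1,\dots,y_{\tilde k}$, the map

$$(a,u)\mapsto\big(a,\tilde F(a,u,y_1),\dots,\tilde F(a,u,y_{\tilde k})\big)$$

is a diffeomorphism from $D$ onto an open set. Compose its inverse with the same evaluations of $F$. This gives a smooth map $(a,u)\mapsto(a,\sigma(a,u))$ on an open subset of $\Omega$.

On the event $(A,\tilde U)\in D$, we have $\tilde U=\sigma(A,U)$, and $(A,U)$ lies in

$$E=\{(a,u):F(a,u,\cdot)=\tilde F(a,\sigma(a,u),\cdot)\}.$$

Since $(A,U)$ has a density, it is almost surely a density point of $E$ on this event. Differentiating there and dividing by $-f=-\tilde f$ gives

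$$V=\tilde V+\sum_i(\partial_a\sigma_i)\,\tilde w_i,\qquad w_j=\sum_i(\partial_{u_j}\sigma_i)\,\tilde w_i.$$

Thus $V-\tilde V\in\tilde W$ and $W\subset\tilde W$. Exchanging the models gives $W=\tilde W$. ∎

## C PROOF OF PROPOSITION 3

Write $R_y(H)=\sup_{z\le y}|H(z)|/\|H\|_\infty$. For nonzero $H\in\mathcal F_a$, this is continuous and nondecreasing in $y$, from $0$ to $1$. With positive probability, all coefficients of $H$ in the basis $G_a$ are positive. In that case $y\mapsto R_y(H)$ is a mixture of the $G_{a,j}$ and is strictly increasing. Hence $\nu_a$ is a continuous increasing bijection.

The map $H\mapsto H\circ T_{ab}$ is a linear isometry from $\mathcal F_a$ onto $\mathcal F_b$, so it preserves the uniform law on the unit ball. Also, $R_y(H\circ T_{ab})=R_{T_{ab}(y)}(H)$. Therefore $\nu_b=\nu_a\circ T_{ab}$. ∎

## D PROOF OF THEOREM 1

Let $\operatorname{Wr}(z_1,z_2,z_3)$ be the Wronskian in $y$. We use the identity

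$$\sum_{\varpi}\operatorname{sgn}(\varpi)\,[z_{\varpi(1)},[z_{\varpi(2)},[z_{\varpi(3)},w]]]=-2\operatorname{Wr}(z_1,z_2,z_3)\,w,\tag{3}$$

where the sum runs over permutations of three indices.

To verify it, note that each monomial on the left contains three derivatives in total. It survives antisymmetrization only if the orders on $z_1,z_2,z_3$ are distinct. These orders must be $0,1,2$, which leaves no derivative on $w$. It therefore suffices to take $w=1$, for which

$$[z_1,[z_2,[z_3,1]]]=-z_1z_2z_3'''+z_1z_2''z_3'+z_1'z_2z_3''-z_1'z_2'z_3'.$$

Each middle term contributes $-\operatorname{Wr}$, and the others contribute zero. Identity (3) also shows that the Wronskian of three vector fields does not depend on the coordinate.

**Case 1: all Wronskians of elements of $\mathfrak g_a$ vanish.** Let $J$ be a maximal unidentified interval, and let $\mathfrak h$ be the restriction of $\mathfrak g_a$ to $J$. Near each point of $J$, some element of $\mathfrak h$ is nonzero, and we choose a coordinate $x$ in which it equals $1$.

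In such a chart, $z\in\mathfrak h$ implies $z'=[1,z]\in\mathfrak h$. Thus

$$0=\operatorname{Wr}(1,z,z')=z'z'''-(z'')^2.$$

On any maximal interval where $z'\ne0$, this gives $z'=Ce^{\beta x}$. By continuity, that interval is the whole chart. So $z'$ is either identically zero or a nowhere vanishing exponential. In particular, elements of $\mathfrak h$ are analytic in these charts, and restriction from $J$ to any chart is injective.

If some $z'$ is nonzero, then $\operatorname{Wr}(1,z,\zeta)=0$ gives $(\zeta'/z')'=0$ for every $\zeta\in\mathfrak h$. Hence $1$ and $z$ span $\mathfrak h$ on the chart. It follows that $\dim\mathfrak h\le2$.

If the dimension is one, let $e$ span $\mathfrak h$. If it is two, let $e$ be the bracket of a basis, which is a nonzero multiple of $z'$ in each chart. In both cases $e$ has no zero in $J$, and $[\mathfrak h,\mathfrak h]\subset\mathbb Re$. Since $e$ is Lipschitz and vanishes at both ends of $J$, the coordinate $x=\int dy/e(y)$ maps $J$ onto $\mathbb R$. In this coordinate $e=1$, and every $z\in\mathfrak h$ has constant derivative. This proves (a).

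**Case 2: some Wronskian is nonzero.** Choose $z_1,z_2,z_3\in\mathfrak G$ whose Wronskian $\rho$ satisfies $\rho(a,\cdot)\not\equiv0$. They are tangent in a common open set $O$ of probability one. By (3) and Lemma 1, so is $p(\rho)z_i$ for every polynomial $p$. By the Weierstrass theorem and Lemma 1, so is $\varphi(\rho)z_i$ for every smooth $\varphi:\mathbb R\to\mathbb R$.

Since $\rho(a,0)=0$, there is an intensity at which $\rho\,\partial_y\rho\ne0$. Some $z_i$ is nonzero there. Choose an open neighborhood $\mathcal A'$ of $a$ and a closed interval $J$ of positive length such that $\partial_y\rho$ and $z_i$ have no zero on $\mathcal A'\times J$. Every smooth function on $J$ then has the form $\varphi(\rho(a,\cdot))z_i(a,\cdot)$. This proves (b).

The two conclusions are exclusive, since in (b) the restriction of $\mathfrak g_a$ to an unidentified interval has infinite dimension.

**The condition on atoms.** Suppose that Case 2 holds and that $\mathcal Y$ almost surely has full support. Choose $(b,\lambda)\in S\cap O$ with $b\in\mathcal A'$ as close to $a$ as desired and with $\lambda$ of full support.

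All but countably many level sets of $\rho(b,\cdot)$ have empty interior. Choose such a level $r$ in the interior of $\rho(b,J)$. By compactness, the longest component of $\{y:|\rho(b,y)-r|\le\eta\}$ has length tending to zero as $\eta\to0$.

Given $m$, choose $\varphi$ positive on $m$ open intervals with disjoint closures in $(r-\eta,r+\eta)$, and zero elsewhere. The flow of $\varphi(\rho)z_i$ moves points only within the components just described. For small $\eta$, inequality (1) keeps the orbit of $(b,\lambda)$ in $O$ for all time, and therefore in $S$.

As time tends to infinity, each point converges, and $m$ separated subintervals of $J$ each collapse to an endpoint. Each of them has positive $\lambda$-mass. The limit of the orbit therefore belongs to $S$ and has at least $m$ atoms. Since $m$ is arbitrary, a bound on the number of atoms excludes Case 2. ∎

## E PROOF OF THEOREM 2

**(b) implies (a).** Fix a component $\mathcal U_0$. Independence of $mk$ functions is witnessed by a nonzero determinant of their values at $mk$ intensities. This determinant is analytic on the connected set $\mathcal A\times\mathcal U_0^m$. By Fubini's theorem, for almost every $a$ and every $m$, independence holds for almost every tuple $(u_1,\dots,u_m)$.

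Fix such an $a$, and let $\mathcal V$ be any function space of finite dimension $r$. Consider the Borel set

$$Z=\{u\in\mathcal U_0:W(a,u)\cap\mathcal V\ne\{0\}\}.$$

Every tuple in $Z^{r+1}$ is dependent, so $Z$ is null.

Now take a competing model and put $\mathcal V=\mathcal V_a+\tilde{\mathcal V}_a$. For almost every $a$, the conditional law of $U$ given $A=a$ has a density. Proposition 2 places $V-\tilde V$ in $W(a,U)\cap\mathcal V$, which is almost surely $\{0\}$.

**Whole curves.** Use the notation of Appendix B. Since $V=\tilde V$ and the $\tilde w_i$ are independent, $(A,U)$ is almost surely a density point of $E\cap\{\partial_a\sigma=0\}$ on the event considered there. At such a point, all derivatives of $\partial_a\sigma$ and of $F-\tilde F(\cdot,\sigma,\cdot)$ vanish. Thus

$$\partial_a^jF(A,U,y)=\partial_a^j\tilde F(A,\tilde U,y)\qquad\text{for all }j\ge0\text{ and all }y.$$

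Analyticity in the dose makes the two curves equal.

**(a) implies (b).** Suppose that (b) fails on $\mathcal U_0$, and let $m\ge2$ be the smallest integer for which it fails. Fix $u_1,\dots,u_{m-1}$ for which independence holds at some dose. By analyticity, it holds at all but isolated doses.

Choose a nonempty open subset of $\Omega\cap(\mathcal A\times\mathcal U_0)$ that avoids those doses and on which the $mk$ functions $w_j(a,u_i),w_j(a,u)$ have maximal rank. This rank is less than $mk$. Locally, their linear relations form the kernel of a smooth evaluation matrix of constant rank, so there is a smooth nowhere zero relation. Its coefficient vector $c(a,u)$ on the functions $w_j(a,u)$ is nonzero, because the remaining functions are independent.

Multiplying by a bump function gives a nonzero smooth $c$, compactly supported in $\Omega$, with

$$\sum_jc_j(a,u)w_j(a,u)\in\sum_{i<m}W(a,u_i).$$

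Let $\psi_a$ be the flow of $du/da=c(a,u)$ from $a_0$. Define

$$\tilde F(a,u,y)=F(a,\psi_a(u),y),\qquad\tilde U=\psi_A^{-1}(U).$$

This model produces the same data and satisfies Assumption 3. Its velocity is $V+\sum_jc_jw_j$, evaluated at $(a,\psi_a(u))$, so it satisfies Assumption 4. It differs from the true velocity with positive probability, so (a) fails.

**Mixtures satisfy (b).** At the given dose, write $f_u=G_0'+\sum_ju_jH_j'$. Put

$$\mathcal H=\operatorname{span}\{H_1,\dots,H_k\},\qquad\mathcal D=\operatorname{span}\{G_0',H_1',\dots,H_k'\}.$$

These spaces consist of analytic functions. Each $H_j$ tends to zero at both endpoints, while $G_0$ runs from $0$ to $1$. Hence $\dim\mathcal D=k+1$. Also, $W(a,u)=\{H/f_u:H\in\mathcal H\}$.

By induction on $m$, it suffices to show that each finite-dimensional space $\mathcal V$ meets some $W(a,u)$, $u\in\mathcal U_0$, only in zero. Suppose otherwise. Then the linear map

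$$\Lambda_g(H,w)=H-gw,\qquad (H,w)\in\mathcal H\times\mathcal V,$$

has a nonzero kernel for every $g$ in the open cone $\{tf_u:t>0,\ u\in\mathcal U_0\}\subset\mathcal D$. Its range lies in a fixed finite-dimensional space, and its matrix is affine in $g$. It therefore has a nonzero kernel over the field of rational functions of $g$. Clearing denominators gives a polynomial map $g\mapsto(H_g,w_g)$, not identically zero, such that

$$H_g=g\,w_g\qquad\text{for every }g\in\mathcal D.\tag{4}$$

In particular, $H_g$ vanishes at every zero of $g$, including when $g$ changes sign.

The Wronskian of a basis of $\mathcal D$ is nonzero at some point. On a sufficiently short interval $J$ around that point, no nonzero $g\in\mathcal D$ has $k+1$ zeros counted with multiplicity. This follows from Rolle's theorem and compactness of the unit sphere of $\mathcal D$.

By analyticity, there are distinct $y_1,\dots,y_k\in J$ at which evaluation is injective on $\mathcal H$. Since $\dim\mathcal D=k+1$, some nonzero $g^*\in\mathcal D$ vanishes at all of them, and these zeros are simple. Every $g$ near $g^*$ thus has $k$ nearby zeros, at which evaluation is still injective on $\mathcal H$. By (4), $H_g=0$ for all $g$ near $g^*$.

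The polynomial map $g\mapsto H_g$ is therefore identically zero. Equation (4) then gives $w_g=0$ on the open cone above, where $g>0$. So $g\mapsto w_g$ is also identically zero, a contradiction. ∎

## F PROOF OF THEOREM 3

Constants in $\lesssim$ depend only on $d$ and $L$.

**Step 1: stability of the anchor.** Let $\Gamma:\hat{\mathcal F}\to\mathcal F$ be a linear map between $d$-dimensional spaces, with $\|\Gamma H-H\|_\infty\le\eta\|H\|_\infty$ and $\eta<1$. The image of the unit ball lies between the balls of radii $1-\eta$ and $1+\eta$ in $\mathcal F$. Its uniform law is therefore within total variation distance

$$1-\Big(\frac{1-\eta}{1+\eta}\Big)^d\le2d\eta$$

of the uniform law on the larger ball. The functional $R_y$ is scale invariant, takes values in $[0,1]$, and satisfies $|R_y(\Gamma H)-R_y(H)|\le2\eta$. Hence

$$\|\nu[\hat{\mathcal F}]-\nu[\mathcal F]\|_\infty\le2(d+1)\eta.\tag{5}$$

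**Step 2: the cross moment.** Fix a bin $B$. For $a\in B$, put

$$M_B=\frac1{N_B}\sum_{A_s\in B}\pi_s\pi_s^\top,\qquad C_a(y,z)=G_a(y)^\top M_BG_a(z).$$

By the Chernoff and Hoeffding inequalities, with probability at least $1-Ce^{-cNh}$ we have $N_B\ge Nh/(2L)$ and $M_B\succeq I/(2L)$. Condition on the units and work on this event. Then $C_a$ has range $\mathcal F_a$, and its $d$th singular value is at least $\tau=1/(2L^2)$.

Let $\zeta=\sup_{a\in B}\sup_y\|(\hat C_B-C_a)(y,\cdot)\|_{L^2}$. The bin average of $\mathcal Y_s(y)\mathcal Y_s(z)$ differs from $C_a(y,z)$ by at most $2(Lh+\delta)$. The remaining error is the bin average of

$$(\hat{\mathcal Y}^{(1)}_s-\mathcal Y_s)(y)\,\hat{\mathcal Y}^{(2)}_s(z)+\mathcal Y_s(y)\,(\hat{\mathcal Y}^{(2)}_s-\mathcal Y_s)(z).\tag{6}$$

For fixed points $y_i$ and independent centered $L^2$-valued variables $\xi_i$, sorting the points and applying Doob's inequality gives

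$$\mathbb E\sup_y\Big\|\sum_i\xi_i\mathbf 1\{y_i\le y\}\Big\|^2\le4\sum_i\mathbb E\|\xi_i\|^2.\tag{7}$$

For the first term of (6), condition on the second halves, symmetrize over the $nN_B$ first-half readings, and apply (7). Its mean squared supremum is at most $16/(nN_B)$. For the second term, write $\mathcal Y_s(y)$ as the expected indicator of a fresh reading. Jensen's inequality and (7) give the bound $4/(nN_B)$. Thus the conditional expectation of $\zeta^2$ is $\lesssim h^2+\delta^2+(Nnh)^{-1}$.

**Step 3: the transport map.** Suppose that $\zeta\le\tau/3$. For $g$ in the span of the $d$ leading right singular functions of $\hat C_B$, Weyl's inequality and the definition of $\zeta$ give

$$\|\hat C_Bg\|_\infty\ge\|\hat C_Bg\|_{L^2}\ge(\tau-\zeta)\|g\|_{L^2},\qquad\|\hat C_Bg-C_ag\|_\infty\le\zeta\|g\|_{L^2}.$$

Apply (5) to the map $\hat C_Bg\mapsto C_ag$, with $\eta=\zeta/(\tau-\zeta)$. When $\zeta>\tau/3$, or when the event in Step 2 fails, use the trivial bound $1$. After adjusting $c$, we obtain

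$$\mathbb E\sup_{a\in B}\|\hat\nu_a-\nu_a\|_\infty^2\lesssim\varepsilon^2.\tag{8}$$

In the basis $G_a$, the unit ball of $\mathcal F_a$ contains $\{\theta\ge0:\sum_j\theta_j\le1\}$ and lies in the Euclidean ball of radius $\sqrt L$. The positive probability in Appendix C is therefore bounded below in terms of $d$ and $L$, and so is the slope of $\nu_a$. Inversion and Proposition 3 give

$$\|\hat T_{ab}-T_{ab}\|_\infty\lesssim\|\hat\nu_a-\nu_a\|_\infty+\|\hat\nu_b-\nu_b\|_\infty.$$

Together with (8), this proves the first bound.

**Step 4: the causal map.** Each $T_{ab}=G_{a,1}^{-1}\circ G_{b,1}$ has Lipschitz constant at most $L^2$, and each $\pi^\top G_a$ has density at least $1/L$. Hence

$$\|\hat T_{aA_s}\circ\hat{\mathcal Y}_s^{-1}-\mathcal Y_s(a)^{-1}\|_{L^2}\lesssim\|\hat T_{aA_s}-T_{aA_s}\|_\infty+\|\hat{\mathcal Y}_s-\mathcal Y_s\|_\infty+\delta.$$

The middle term has expectation $O(n^{-1/2})$ by the Dvoretzky–Kiefer–Wolfowitz inequality.

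Put $p_B=\mathbb P(A\in B)$. Since $Np_B\ge1/L$, we have $\mathbb E(N_B/N)^2\lesssim p_B^2$. The Cauchy–Schwarz inequality and (8) yield

$$\mathbb E\,\frac1N\sum_s\|\hat\nu_{A_s}-\nu_{A_s}\|_\infty\lesssim\sum_Bp_B\,\varepsilon=\varepsilon.$$

This proves (2). Under the conditions of (ii), its right side is $o(N^{-1/2})$. The central limit theorem for bounded i.i.d. elements of $L^2[0,1]$ then gives (ii).

**Step 5: optimality.** The upper bound in (i) follows by substitution. For the lower bound, take $A$ uniform and $\pi$ independently uniform on the simplex. Fix a vector $G$ of linearly independent CDFs with smooth positive densities on $[0,1]$. For each dose $t$, put

$$G_t(y)=G\big(y+\theta(t)\,y(1-y)\big).$$

Compare $\theta=0$ with $\theta(t)=h\chi((t-a)/h)$, where $\chi$ is a fixed smooth bump supported in $[-1,1]$ with $\chi(0)=1$. For large $L$ and small $h$, both choices satisfy the convergence assumptions with $\delta=0$. Their maps $T_{ab}$ differ by $h/4$ in the supremum norm.

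The densities of a reading differ by $O(h)$, and only when $|A-a|\le h$. Even if the weights are revealed, the Kullback–Leibler divergence between the two samples is $O(Nnh^3)$. Taking $h$ to be a small multiple of $(Nn)^{-1/3}$ and applying Le Cam's two-point inequality proves the lower bound. ∎
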